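# Sum of Outer Products Dictionary Learning Beyond the Square-Root Barrier, for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned dictionaries give sparse representations of many kinds of data, but most guarantees for learning them assume a random signal model. For arbitrary data, the best known polynomial-time method matches a dictionary of effective sparsity $s$ by using about $s^2$ coefficients per signal. In dimension $n$, this says nothing once $s$ reaches $\sqrt n$. This paper lowers the exponent from $2$ to $4/3$. For all fixed $\delta,\varepsilon>0$, a deterministic polynomial-time algorithm comes within $\varepsilon$ of the normalized error of every $J$-atom dictionary, using $O(s^{4/3}J^{\delta})$ coefficients per signal and polynomially many atoms. It needs neither incoherence nor randomness, and it compresses for $s$ up to almost $n^{3/4}$. The algorithm adds one sparse outer product at a time and computes coefficients by hard thresholding. Its analysis rests on a new rounding inequality, which also approximates the $2\to4$ matrix norm within $n^{1/12+\delta}$, improving on $n^{1/8}$.

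## I. Introduction

A dictionary learning algorithm should be efficient and should represent the given data about as well as the best dictionary does. This paper studies how closely both goals can be met when the data follow no model. We begin with what is known and then describe the new results.

### A. Guarantees for Synthesis Dictionary Learning

Given signals $Y=[y_1,\dots,y_N]\in\mathbb R^{n\times N}$, one seeks unit-norm atoms $D=[d_1,\dots,d_J]$ and a sparse matrix $C=[c_1,\dots,c_J]\in\mathbb R^{N\times J}$ such that
$$Y\approx DC^T=\sum_j d_jc_j^T .$$
Ravishankar, Nadakuditi and Fessler [1] used this sum of outer products (SOUP) to design SOUP-DIL. That algorithm obtains $c_j$ by hard thresholding and $d_j$ by normalizing a matrix-vector product. In experiments it is competitive with K-SVD [2]. Its theory shows that accumulation points are critical under a uniqueness condition, but does not compare the result with a good dictionary. Exact optimization is NP-hard [3].

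Global guarantees usually require random coefficients. Even then, the early methods stop near sparsity $\sqrt n$ [4], [5]. Methods that go further, such as [6], [7], keep distributional assumptions.

Two works remove those assumptions. Hazan and Ma [8] obtain short codes for dictionaries with bounded entries. Their decoder solves a convex program, and they do not produce a dictionary.

The closest work is that of Bhaskara and Tai [9], who do produce one. Suppose a $J$-atom dictionary has $k$-sparse codes $x_i$ with $\|x_i\|_2^2\le\Lambda\|y_i\|_2^2$, and put $s=k\Lambda$. They match its squared error up to $\varepsilon\|Y\|_F^2$, with $O(Jk^2\Lambda^3/\varepsilon^5)$ atoms and $O((s/\varepsilon^2)^2)$ coefficients per signal. The square comes from their atom search, which tries each residual as an atom, and they leave improving that search as an open problem. Any basis represents all data with $n$ coefficients, so their bound is informative only for $s\ll\sqrt n$.

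### B. Contributions

Theorem 1 replaces $(s/\varepsilon^2)^2$ by essentially $(s/\varepsilon^2)^{4/3}$. To our knowledge, it gives the first polynomial-time algorithm that learns a compressing dictionary for arbitrary data at sparsities polynomially above $\sqrt n$. The price is a larger polynomial number of atoms, which depends on neither $N$ nor $n$.

The main tool is Proposition 2. It turns any explicitly known tensor that correlates with an unknown optimal atom into an actual atom of comparable quality.

The same tool applies to the $2\to q$ norm, which is also central to small-set expansion and quantum separability [10]. For even $q$, the best polynomial-time factor known to us is the $n^{1/4-1/(2q)}$ of Hopkins and Tiegel [11]. Theorem 2 lowers the exponent to $\frac{q-2}{8(q-1)}+\delta$, an improvement for every even $q\ge4$.

Several ingredients are borrowed. The thresholded outer-product update is from [1]. The greedy reduction to an atom search, and its link with $2\to q$ norms, are from [9]. Data vectors are used as candidates in [9], [11], [12]. Moment tensors are contracted with samples in [5], [13] under random models, and in [11] in the worst case. Rescaling a greedy approximation follows [14], [15].

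### C. Organization

Section II states the problem. Section III gives the algorithm and proves the rounding inequality. Section IV states the guarantees, and Section V applies them to representation and denoising. Section VI discusses what remains open. The appendices contain the remaining proofs.

## II. Problem Formulations

### A. Competing with Every Dictionary

Assume $Y\ne0$, and write $\|\cdot\|$ for the Euclidean norm. As in [1], error is measured by the normalized sparse representation error
$$\operatorname{NSRE}(D,C)=\|Y-DC^T\|_F/\|Y\|_F .$$
Let $x_i^T$ be row $i$ of $C$, so that $x_i$ is the code of $y_i$. The *effective sparsity* of $C$ is
$$s(C)=\sum_{i=1}^N\|x_i\|_1^2\Big/\|Y\|_F^2 .$$
Under the hypothesis of [9], Cauchy–Schwarz gives $s(C)\le k\Lambda$. A bound on $s(C)$ is a weaker hypothesis. Like the penalty in [1], it lets sparsity vary between signals.

Given $s\ge1$, $J\ge1$ and $\varepsilon\in(0,1)$, the task is the following.

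> **(P)** Find $\hat D$ with unit-norm columns, and $\hat C$ with few nonzeros per row, such that
> $$\operatorname{NSRE}(\hat D,\hat C)\le\operatorname{NSRE}(D,C)+\varepsilon$$
> for every $D$ with $J$ unit-norm columns and every $C$ with $s(C)\le s$.

The competitor may have repeated or highly coherent atoms, and it need not be identifiable from $Y$.

### B. The Single-Atom Problem

Fix an even integer $q\ge4$. For a nonzero matrix $A=[a_1,\dots,a_N]\in\mathbb R^{n\times N}$, define
$$\nu(v)=\frac{\|A^Tv\|_q}{\|v\|},\qquad \alpha=\max_{v\neq0}\nu(v)=\|A^T\|_{2\to q},\tag{1}$$
and set $\nu(0)=0$. For large $q$, the score $\nu(v)$ detects a direction that is strongly correlated with even a small fraction of the columns. We use it to choose atoms.

## III. Algorithm and Properties

### A. Algorithm

The algorithm starts with an empty dictionary. Each iteration selects an atom, computes its coefficients and appends the resulting outer product.

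#### 1) Sparse Coding Step

Consider a signal $y$ with current approximation $z$ and residual $r=y-z\ne0$. Fix a threshold $\beta\in(0,1)$. A new unit-norm atom $d$ is used for this signal only if $|\langle r,d\rangle|\ge\beta\|r\|$. In that case, set
$$z'=z+\langle r,d\rangle d,\qquad \theta=\min\Big\{1,\frac{\langle y,z'\rangle}{\|z'\|^2}\Big\},\qquad z^+=\theta z'.\tag{2}$$

**Proposition 1.** *If $\|r\|\le\|y\|$, then $\theta\in(0,1]$, and $r^+=y-z^+$ satisfies*
$$\|r^+\|^2\le(1-\beta^2)\|r\|^2,\qquad \|r^+\|^2\le\langle r^+,y\rangle .$$

*Proof:* We have $\|y-z'\|^2=\|r\|^2-\langle r,d\rangle^2\le(1-\beta^2)\|r\|^2<\|y\|^2$. Hence $z'\ne0$ and $\langle y,z'\rangle>0$.

The factor $\theta$ minimizes $\|y-\theta z'\|$ over $\theta\le1$, which gives the first inequality. If $\theta<1$ then $\langle r^+,z^+\rangle=0$, and if $\theta=1$ then $\langle r^+,z^+\rangle\ge0$. Since $y=r^++z^+$, the second inequality follows. ∎

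#### 2) Dictionary Atom Selection Step

Call a vector a *probe* if it is a column of $A$ or of the $n\times n$ identity. Let $W\in(\mathbb R^n)^{\otimes t}$ be a tensor, not necessarily symmetric. Define $\mathcal L(W)$ as the set of vectors obtained by leaving one slot of $W$ open and contracting each other slot with a probe. It has at most $t(N+n)^{t-1}$ elements.

**Proposition 2.** *Let $d$ be a unit-norm maximizer in (1), and let $W$ be any tensor of order $t$. If $\nu(v)\le b$ for all $v\in\mathcal L(W)$, then*
$$\alpha^t\,|\langle W,d^{\otimes t}\rangle|\le b^t\,\|W\|_F .\tag{3}$$

*Proof:* Introduce a reweighted covariance, which is used only in the analysis:
$$\Sigma=\sum_i p_i\,a_ia_i^T,\qquad p_i=\big(\langle a_i,d\rangle/\alpha\big)^{q-2}\ge0 .$$
The Lagrange condition at $d$ reads $\sum_i\langle a_i,d\rangle^{q-1}a_i=\alpha^qd$, that is, $\Sigma d=\alpha^2d$. As $\Sigma$ is positive semidefinite, it follows that
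$$\Sigma\succeq\alpha^2dd^T.\tag{4}$$
Also $\sum_ip_i^{q/(q-2)}=1$, so Hölder's inequality gives
$$v^T\Sigma v\le\|A^Tv\|_q^2\le b^2\|v\|^2\qquad\text{for }v\in\mathcal L(W).\tag{5}$$

For $0\le k\le t$, let
$$Q_k=\big\langle W,(\Sigma^{\otimes k}\otimes I^{\otimes(t-k)})W\big\rangle .$$
Fix $k\ge1$. In each slot before $k$, expand $\Sigma=\sum_ip_ia_ia_i^T$. In each slot after $k$, expand $I=\sum_le_le_l^T$. This gives weights $\pi_\omega\ge0$ and vectors $v_\omega\in\mathcal L(W)$ such that
$$Q_k=\sum_\omega\pi_\omega\,v_\omega^T\Sigma v_\omega,\qquad Q_{k-1}=\sum_\omega\pi_\omega\,\|v_\omega\|^2 .$$
By (5), $Q_k\le b^2Q_{k-1}$. Therefore $Q_t\le b^{2t}\|W\|_F^2$.

On the other hand, (4) implies $\Sigma^{\otimes t}\succeq\alpha^{2t}(dd^T)^{\otimes t}$, so $Q_t\ge\alpha^{2t}\langle W,d^{\otimes t}\rangle^2$. ∎

We apply this to the moment tensor $T=\sum_ia_i^{\otimes q}$. The elements of $\mathcal L(T)$ are the vectors
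$$Ac,\qquad c=(A^Th_1)\odot\cdots\odot(A^Th_{q-1}),\tag{6}$$
where $h_1,\dots,h_{q-1}$ are probes and $\odot$ is the entrywise product. After normalization, (6) is the atom update of [1], with a product of correlation vectors in place of the coefficient vector.

Let $\mathcal V(A)$ consist of the vectors (6) and the columns of $A$.

**Proposition 3.** *With $b=\max_{v\in\mathcal V(A)}\nu(v)$,*
$$\alpha^4\le b^3\Big(\sum_i\|a_i\|^q\Big)^{1/q}.\tag{7}$$

*Proof:* Since $\langle T,d^{\otimes q}\rangle=\alpha^q$, Proposition 2 gives $\alpha^{4q}\le b^{2q}\|T\|_F^2$. The columns of $A$ are also candidates, so
$$\|T\|_F^2=\sum_{i,j}\langle a_i,a_j\rangle^q=\sum_j\|A^Ta_j\|_q^q\le b^q\sum_j\|a_j\|^q.\tag{8}$$
Combine the two bounds and take $q$th roots. ∎

The two kinds of candidate complement each other. If $\|T\|_F$ is large, then some column scores well, by (8). If it is small, then $T/\|T\|_F$ correlates well with $d^{\otimes q}$, and some vector (6) scores well. When $\sum_i\|a_i\|^q\le1$, the columns alone guarantee only $b\ge\alpha^2$, whereas the full list guarantees $b\ge\alpha^{4/3}$.

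Fig. 1 combines the two steps.

> **Inputs:** $Y$, an even $q\ge4$, a threshold $\beta\in(0,1)$, and an integer budget $S\geq1$.
>
> **Initial state:** $\hat D$ and $\hat C$ are empty. Set $r_i=y_i$, $m_i=0$ and $w_i=\|y_i\|^2/\|Y\|_F^2$.
>
> **Repeat**
>
> 1. Let $\mathcal I=\{i:r_i\ne0,\ m_i<S\}$. Stop if $\mathcal I$ is empty. For $i\in\mathcal I$, put $u_i=r_i/\|r_i\|$, and let $A$ have the columns $w_i^{1/q}u_i$.
> 2. **Atom selection.** Find $v\in\mathcal V(A)$ with the largest $\nu(v)$. Stop if $\nu(v)^q\le2\beta^q$. Otherwise append $d=v/\|v\|$ to $\hat D$.
> 3. **Sparse coding.** Append to $\hat C$ the column whose entry $i$ is $\langle r_i,d\rangle$ if $i\in\mathcal I$ and $|\langle u_i,d\rangle|\ge\beta$, and is zero otherwise.
> 4. For each $i$ with a nonzero new entry, multiply row $i$ of $\hat C$ by the factor $\theta$ in (2), update $r_i$, and increase $m_i$ by one.
>
> **Outputs:** $\hat D$ and $\hat C$.

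*Fig. 1. The list-based SOUP algorithm for Problem (P).*

### B. Computational Cost

We count operations in exact real arithmetic, including roots. The list $\mathcal V(A)$ has at most $(N+n)^{q-1}+N$ members, and each is formed and scored in $O(qNn)$ operations.

An accepted atom satisfies $\sum_{i\in\mathcal I}w_i\langle u_i,d\rangle^q>2\beta^q$. Signals below the threshold contribute at most $\beta^q$ to this sum. The signals that use the atom therefore have total weight greater than $\beta^q$. Since $\sum_iw_im_i\le S$ at all times, the number of atoms satisfies
$$\hat J\le S\beta^{-q}.\tag{9}$$
A code has at most $S$ nonzeros to rescale, so the total cost is $O\big(S\beta^{-q}\,[\,q(N+n)^{q+1}+NS\,]\big)$.

## IV. Approximation Analysis

### A. Definitions and Notations

For Problem (P), choose $\beta$ and $S$ by
$$\beta^{-2}=\Big(\frac{4s}{\varepsilon^2}\Big)^{4/3}\Big(\frac{8J}{\varepsilon^2}\Big)^{8/(3q)},\qquad S=\Big\lceil2\beta^{-2}\ln\frac2\varepsilon\Big\rceil .\tag{10}$$
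By (9), the number of atoms is then at most
$$\bar J=\Big\lceil S\Big(\frac{4s}{\varepsilon^2}\Big)^{2q/3}\Big(\frac{8J}{\varepsilon^2}\Big)^{4/3}\Big\rceil .\tag{11}$$

### B. Main Results

**Theorem 1.** *Let $Y$ be any nonzero matrix and let $q\ge4$ be even. With the parameters (10), the algorithm in Fig. 1 returns at most $\bar J$ atoms and at most $S$ nonzero coefficients per signal. For every $D$ with $J$ unit-norm columns and every $C$ with $s(C)\le s$,*
$$\operatorname{NSRE}(\hat D,\hat C)\le\operatorname{NSRE}(D,C)+\varepsilon .$$
*Each coefficient of signal $i$ has magnitude at most $\|y_i\|$. For fixed $q$, the running time is polynomial in $n$, $N$, $J$, $s$ and $1/\varepsilon$.*

*Proof:* See Appendix A. ∎

The output therefore meets the constraints of [1] with the magnitude bound $L=\|Y\|_F$ suggested there. Its NSRE is at most one, so its squared error exceeds the competitor's by at most $2\varepsilon\|Y\|_F^2$. Thus (10) is directly comparable with the sparsity $O((s/\varepsilon^2)^2)$ of [9].

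The gain can also be stated for the *threshold correlation* problem of [9]. Take vectors $u_i$ in the unit ball with weights summing to one. Suppose some unit vector has squared correlation at least $\tau$ with a set of weight $p$. Then $\alpha^q\ge p\tau^{q/2}$, and (7) gives $b^q\ge2(\tau')^{q/2}$, where
$$\tau'=2^{-2/q}\,p^{8/(3q)}\,\tau^{4/3}.$$
As in Section III-B, the best normalized candidate reaches the threshold $\tau'$ on weight at least $(\tau')^{q/2}$. The search in [9] reaches the threshold $\tau^2/4$, although it retains more weight.

Proposition 2 allows tensors other than $T$. A chain of copies of $T$ gives the following result. Here symmetric eigendecompositions are also counted as polynomial-cost operations.

**Theorem 2.** *Let $q\ge4$ be even and let $m\ge1$ be an integer. For every nonzero $A\in\mathbb R^{n\times N}$, one can deterministically find, in time $(N+n)^{O(mq)}$, a unit vector $v$ with*
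$$\|A^T\|_{2\to q}\le2\sqrt{1+\log_2n}\;\,n^{\frac{q-2}{8(q-1)}+\frac1{4m(q-1)}}\;\|A^Tv\|_q .$$

*Proof:* See Appendix B. ∎

Up to an arbitrarily small $\delta$, the exponents of $n$ compare as follows.

| $q$ | 4 | 6 | 8 | $q\to\infty$ |
|---|---|---|---|---|
| Hopkins and Tiegel [11] | 1/8 | 1/6 | 3/16 | 1/4 |
| Theorem 2 | 1/12 | 1/10 | 3/28 | 1/8 |

## V. Applications

### A. Sparse Representation of Data

The cost analysis in [1] takes $J\propto n$. The next statement allows any polynomial redundancy.

**Corollary 1.** *Fix $a\ge1$, $\gamma\in(0,3/4)$ and $\delta,\varepsilon\in(0,1)$. For $J\le n^a$ and $s\le n^\gamma$, Problem (P) can be solved in time polynomial in $n$ and $N$, with $n^{O(1)}$ atoms and $O(n^{4\gamma/3+\delta})$ coefficients per signal.*

*Proof:* Apply Theorem 1 with an even $q\ge\max\{4,\,8a/(3\delta)\}$. ∎

For small $\delta$, the sparsity factor $\|\hat C\|_0/(nN)$ thus decays as a power of $n$. For example, at $s=n^{0.6}$ the algorithm uses $O(n^{0.8+\delta})$ coefficients per signal, while the earlier bound is $O(n^{1.2})$.

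When $s$ is smaller than every power of $J$, the dependence of the sparsity on $J$ can be removed in quasi-polynomial time.

**Corollary 2.** *For $\delta\in(0,1)$, Problem (P) can be solved with $O\big((s/\varepsilon^2)^{4/3+\delta}\ln(2/\varepsilon)\big)$ coefficients per signal and $(2Js/\varepsilon)^{O(1/\delta)}$ atoms, in time*
$$(2Js/\varepsilon)^{O(1/\delta)}\,(N+n)^{O(\ln(2J/\varepsilon)/\delta)}.$$

*Proof:* In (10) and (11), take the smallest even $q\ge4$ with $(8J/\varepsilon^2)^{8/(3q)}\le(4s/\varepsilon^2)^\delta$. ∎

### B. Denoising

As in [1], the dictionary can be learned from the noisy signals themselves. We assume that the noise is independent across signals.

**Theorem 3.** *Let $X=DC^T$, where $D$ has $J$ unit-norm columns and $\sum_i\|x_i\|_1^2\le s\|X\|_F^2/2$. Let $Y=X+\sigma G$, where $\sigma>0$ and $G$ has independent standard normal entries. With $S$ and $\bar J$ as in (10) and (11), suppose that*
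$$n\ge8\varepsilon^{-2}S\ln\bar J,\qquad N\ge8\varepsilon^{-2}\bar J\ln(3S/\varepsilon).$$
*There are absolute constants $K,c>0$ such that, with probability at least $1-5e^{-c\varepsilon^2nN}$, the output on $Y$ satisfies*
$$\|\hat D\hat C^T-X\|_F^2\le K\varepsilon\,\big(\|X\|_F^2+nN\sigma^2\big).$$

*Proof:* See Appendix C. ∎

At a bounded signal-to-noise ratio, and with enough signals, the error is therefore an $O(\varepsilon)$ fraction of the noise energy throughout the range of Corollary 1.

## VI. Conclusions

Dictionary learning on arbitrary data does not have to square the sparsity. Hard thresholding, combined with atom updates built from products of correlations, achieves the exponent $4/3$ and passes the $\sqrt n$ barrier. The rounding inequality behind it also improves the approximation of $2\to q$ norms.

The result falls short of the ideal exponent $1$, and we do not know whether $4/3$ is optimal. The number of atoms and the running time are high-degree polynomials. The guarantee is therefore informative only for large data sets, and the algorithm is not a practical replacement for SOUP-DIL. Proposition 2 suggests one way forward: any efficiently computable tensor with better correlation per slot than $T$ would give a better atom search.

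## Appendix A: Proof of Theorem 1

The bounds on the number of atoms and the running time were proved in Section III-B. A signal receives no further coefficients once $m_i=S$.

By induction and Proposition 1, after every iteration
$$\|r_i\|^2\le(1-\beta^2)^{m_i}\|y_i\|^2,\qquad\|r_i\|^2\le\langle r_i,y_i\rangle.\tag{12}$$
A new coefficient has magnitude at most $\|r_i\|\le\|y_i\|$, and later rescalings can only shrink it.

Consider the final state. We claim that
$$\sum_{i\in\mathcal I}w_i\langle u_i,d\rangle^q\le2\beta^{3q/4}\qquad\text{for every unit vector }d.\tag{13}$$
This is trivial if $\mathcal I$ is empty. Otherwise the stopping rule gives $b^q\le2\beta^q$, and $\sum_{i\in\mathcal I}\|a_i\|^q=\sum_{i\in\mathcal I}w_i\le1$. Proposition 3 then gives $\alpha^q\le(2\beta^q)^{3/4}$, which implies (13).

Fix a competitor $(D,C)$, and put $\eta=\varepsilon/2$ and $\mu=\eta/\sqrt s$. The choice (10) is equivalent to $\beta^{3q/4}=\mu^q\eta^2/(2J)$. Define
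$$\mathcal B=\Big\{i\in\mathcal I:\max_j|\langle u_i,d_j\rangle|>\mu\Big\}.$$
Summing (13) over the $J$ competing atoms gives
$$\sum_{i\in\mathcal B}w_i\le2J\beta^{3q/4}\mu^{-q}=\eta^2.\tag{14}$$

We now show that $\|r_i\|\le\|y_i-Dx_i\|+\xi_i$, with $\xi_i$ chosen in three cases.

- If $i\notin\mathcal I$, then $r_i=0$ or $m_i=S$. Since $(1-\beta^2)^S\le\eta^2$, we may take $\xi_i=\eta\|y_i\|$.
- If $i\in\mathcal B$, we may take $\xi_i=\|y_i\|$.
- If $i\in\mathcal I\setminus\mathcal B$, the second inequality in (12) gives
$$\|r_i\|\le\langle u_i,y_i\rangle=\langle u_i,y_i-Dx_i\rangle+\langle D^Tu_i,x_i\rangle\le\|y_i-Dx_i\|+\mu\|x_i\|_1 .$$
So we may take $\xi_i=\mu\|x_i\|_1$.

By (14) and $s(C)\le s$, each case contributes at most $\eta^2\|Y\|_F^2$ to $\sum_i\xi_i^2$. The triangle inequality in $\mathbb R^N$ yields
$$\|Y-\hat D\hat C^T\|_F\le\|Y-DC^T\|_F+\sqrt3\,\eta\,\|Y\|_F ,$$
and $\sqrt3\,\eta\le\varepsilon$. ∎

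## Appendix B: Proof of Theorem 2

### A. Construction of the Candidates

Start with $V_0=\mathbb R^n$. Given a subspace $V_l$ of dimension $n_l\ge1$, project the columns of $A$ onto it, and let $T_l$ be their order-$q$ moment tensor. Add the projected columns and an orthonormal basis of $V_l$ to the list.

The quadratic form $v\mapsto\|T_l(v,\cdot)\|_F^2$ on $V_l$ is positive semidefinite, with trace $\|T_l\|_F^2$. Let $V_{l+1}$ be the span of its eigenvectors with eigenvalues greater than $2\|T_l\|_F^2/n_l$. Let $U_l$ be the orthogonal complement of $V_{l+1}$ in $V_l$. Then $n_{l+1}<n_l/2$, so $\mathbb R^n$ is the orthogonal sum of at most $1+\log_2n$ subspaces $U_l$.

For each $U=U_l$, work in orthonormal coordinates on $U$. Let $A_U$ be the matrix of columns projected onto $U$, and let $T_U$ be its moment tensor. Define
$$\Phi:U\to U^{\otimes(q-1)},\qquad\Phi v=T_U(v,\cdot).$$
Let $W_0\in U\otimes U$ be the identity, and obtain $W_{k+1}$ by applying $\Phi$ to the last slot of $W_k$. The tensor $W_m$ has order $t=2+m(q-2)$. Add $\mathcal L(W_m)$ to the list, using the probes of $A_U$.

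The whole list can be built and scored in time $(N+n)^{O(mq)}$. Let $b>0$ be its largest score, and return a normalized candidate that attains $b$. Note that projecting the columns onto a subspace does not change the score of any vector in that subspace.

### B. The Approximation Factor

Let $a_i'$ be the projection of $a_i$ onto $V_l$, and let $f_1,\dots,f_{n_l}$ be the listed basis. The triangle inequality in $\ell_{q/2}$ gives
$$\Big(\sum_i\|a_i'\|^q\Big)^{2/q}\le\sum_k\|A^Tf_k\|_q^2\le n_lb^2 .$$
The projected columns are candidates, so (8) gives $\|T_l\|_F^2\le b^{2q}n_l^{q/2}$.

For $v\in U=U_l$, the tensor $T_U(v,\cdot)$ is an orthogonal projection of $T_l(v,\cdot)$. The definition of $U_l$ therefore implies
$$\|\Phi\|_{\rm op}^2\le2\|T_l\|_F^2/n_l\le2b^{2q}n^{(q-2)/2}.$$
Since $\|W_0\|_F^2\le n$, we obtain
$$\|W_m\|_F^2\le2^m\,b^{2qm}\,n^{1+m(q-2)/2}.\tag{15}$$

Let $\alpha_U$ be the largest score on $U$, and suppose it is positive. For a unit maximizer $d\in U$, the Lagrange condition is $\Phi^Td^{\otimes(q-1)}=\alpha_U^qd$. Starting from $\langle W_0,d^{\otimes2}\rangle=1$, induction gives
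$$\langle W_m,d^{\otimes t}\rangle=\alpha_U^{qm}.$$

Apply Proposition 2 to $A_U$ and $W_m$, square it, and use (15). As $2t+2qm=4+4m(q-1)$, the result is
$$(\alpha_U/b)^{4+4m(q-1)}\le2^m\,n^{1+m(q-2)/2}.$$
Hence
$$\alpha_U\le2b\,n^{\frac{q-2}{8(q-1)}+\frac1{4m(q-1)}},$$
which also holds when $\alpha_U=0$.

Finally, write any unit vector as $v=\sum_lv_l$ with $v_l\in U_l$. Then
$$\|A^Tv\|_q\le\sum_l\alpha_{U_l}\|v_l\|\le\sqrt{1+\log_2n}\;\max_l\alpha_{U_l}.\qquad∎$$

## Appendix C: Proof of Theorem 3

Put $E=\|X\|_F^2+nN\sigma^2$ and $\hat X=\hat D\hat C^T$. By the Gaussian and chi-square tail bounds, with probability at least $1-4e^{-c\varepsilon^2nN}$,
$$|\langle G,X\rangle|\le\tfrac{\varepsilon}{4}\sqrt{nN}\,\|X\|_F,\qquad\tfrac34nN\le\|G\|_F^2\le2nN.$$
On this event, $2\sigma|\langle G,X\rangle|\le\varepsilon E/4$ and $E/2\le\|Y\|_F^2\le3E$. In particular, $s(C)\le s$.

Theorem 1 now gives $\|Y-\hat X\|_F\le\sigma\|G\|_F+\varepsilon\|Y\|_F$. Squaring and expanding, we get
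$$\|\hat X-X\|_F^2\le2\sigma\langle G,\hat X\rangle+O(\varepsilon E).\tag{16}$$

Fix an $(\varepsilon/S)$-net of the unit sphere with at most $(3S/\varepsilon)^n$ points. Pad $\hat D$ with unused atoms until it has $\bar J$ columns, and round each atom to the net. Let $\tilde X$ be the resulting approximation, with the same coefficients. Code $i$ has $\ell_1$ norm at most $S\|y_i\|$, so
$$\|\tilde X-\hat X\|_F\le\varepsilon\|Y\|_F,\qquad\|\tilde X\|_F\le3\|Y\|_F .$$

The matrix $\tilde X$ lies in one of at most $M=(3S/\varepsilon)^{n\bar J}\,\bar J^{SN}$ fixed subspaces, each of dimension at most $SN$. The hypotheses give $\ln M\le\varepsilon^2nN/4$ and $S\le\varepsilon^2n$.

For the orthogonal projector $P$ onto any one of these subspaces, Gaussian concentration gives
$$\Pr\big(\|PG\|_F>\sqrt{SN}+\varepsilon\sqrt{nN}\big)\le e^{-\varepsilon^2nN/2}.$$
By a union bound, with probability at least $1-e^{-\varepsilon^2nN/4}$ all of them satisfy $\|PG\|_F\le2\varepsilon\sqrt{nN}$. Then
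$$\sigma\langle G,\hat X\rangle\le6\varepsilon\sigma\sqrt{nN}\,\|Y\|_F+\varepsilon\sigma\|G\|_F\|Y\|_F=O(\varepsilon E).$$
Substituting this into (16) completes the proof. ∎
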